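# Sensitive-Value Reconstruction from Tree-like Heterogeneous Generalizations

Claude

*Autonomous unpublished manuscript*

## Abstract

What does a heterogeneous generalization reveal about the secret buckets from which it was built? Gkountouna et al. (USENIX Security 2022) pursue ℓ-diversity and β-likeness by sorting individuals into buckets by sensitive value, matching each published record to one individual per bucket, and attaching sensitive values through a random perfect matching.

We show that one such release can disclose almost the whole sensitive column. Our attack is an orthogonal projection and applies to any fixed number ℓ ≥ 3 of buckets. It requires that the match graph can be read off the release and has few short cycles, that the perfect matching is about as random as a uniform one, and that values are randomly arranged within buckets. We prove that all three matching routines of the scheme produce such graphs on $n$ uniformly random tuples with $\omega(\log n)$ attributes, independent of the sensitive values. Under these conditions, the attack recovers at least a $1/(1+\beta)-o(1)$ fraction of the sensitive values from the β-likeness algorithm, and a $1-o(1)$ fraction when each bucket holds a single value. Using one of only ℓ prescribed matchings restores the per-individual guarantee under a uniform prior, without changing the generalized values.

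## 1 Introduction

Syntactic anonymization blurs the *quasi-identifiers* (QIs) of a table so that nobody can be tied to a *sensitive value* (SV). Classical methods form disjoint groups of indistinguishable records. *Heterogeneous* methods [7, 22, 24] give every published record its own set of ℓ matching individuals. Gkountouna et al. [10] use this freedom to lower the information loss of ℓ-diversity [15] and β-likeness [2]. They state that both guarantees hold against adversaries who know the algorithm.

The same freedom gives the adversary more equations. Every record matches exactly one individual from each bucket, which is a linear equation in the indicator vector of that bucket. Disjoint groups supply $n/\ell$ distinct equations in $n$ unknowns. A heterogeneous release may supply $n$.

**Table 1: A release that discloses every SV**

| Tuple | X | Y | Z | SV | Record | X | Y | Z | Label |
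|---|---|---|---|---|---|---|---|---|---|
| $t_0$ | 0 | 0 | 0 | a | $r_0$ | 0,1 | 0,2 | 0,1 | b |
| $t_1$ | 1 | 0 | 1 | b | $r_1$ | 0,1 | 0,1 | 0,1 | a |
| $t_2$ | 0 | 1 | 1 | c | $r_2$ | 0,1 | 0,1 | 1,2 | a |
| $t_3$ | 1 | 1 | 2 | a | $r_3$ | 0,1 | 1,2 | 1,2 | c |
| $t_4$ | 0 | 2 | 2 | b | $r_4$ | 0,1 | 1,2 | 0,2 | c |
| $t_5$ | 1 | 2 | 0 | c | $r_5$ | 0,1 | 0,2 | 0,2 | b |

Table 1 shows a small failure for ℓ = 3. The categorical attributes X, Y and Z have domains of sizes 3, 4 and 4, and the buckets are the SV classes. With indices modulo 6, the algorithm of [10] extends $t_i$ first by $t_{i-2}$ (cost 2/3 against 5/6) and then by $t_{i-1}$ (cost 7/6 against 4/3). We number the resulting records so that $r_i$ matches exactly $t_{i-1},t_i,t_{i+1}$. The labels come from one of the possible perfect matchings.

Each record has a single match holding each SV. Hence a record that matches $t_i$ and carries its SV must be its own record, and the SV of $t_i$ occurs *exactly once* among the labels of its records. Tuple $t_0$ sees b, b, a, so it holds a. The other five values follow in the same way.

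In this paper, we show that reconstruction is the typical outcome on a natural class of large tables.

- We give an $O(n^3)$ attack that estimates, for almost every individual, the SV distribution of that individual's bucket (Theorem 1). It needs a visible graph with few short cycles, a sufficiently random assignment, and randomly arranged SVs within buckets.
- We prove that the scheme produces such graphs on uniform data with $\omega(\log n)$ attributes (Theorem 2). With ℓ ≥ 3 equally frequent SVs, independent of the QIs, the attack has accuracy $1-o(1)$ where the stated guarantee allows $1/\ell$.
- We give a repair that attains the stated confidence bound on every QI table under a uniform prior (Theorem 3), and we show its limits against side knowledge.

The proofs of Theorems 3 and 7 of [10] argue that each match is equally likely to be *chosen*. That does not make the matches equally likely once the labels are *seen*, and our attack exploits the difference.

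## 2 Background and Related Work

**Heterogeneous Generalization.** Wong et al. [22] introduced randomized assignments on regular match graphs, and later work [7, 24] enlarged the class of graphs. Choromanski et al. [3] and Infeld [12] study identity protection through the perfect matchings of such graphs. Our graphs have exponentially many perfect matchings. They leak because they were built from the SVs.

**Attacks.** The deFinetti attack [13] learns correlations between QIs and SVs. Composition attacks [9] need several releases, and corruption attacks [19] need known SVs. Our main attack needs none of these. Minimality attacks [5, 21] are closer, since they use knowledge of the algorithm. The scheme of [10] was designed to resist them, following transparent anonymization [23]. Cohen's downcoding attack [4] also uses $\omega(\log n)$ attributes; it recovers generalized values from minimal hierarchical anonymizers on specially chosen distributions. Reconstruction from linear constraints goes back to Dinur and Nissim [6]. We know of no earlier reconstruction attack on the scheme of [10].

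**Tools.** We use three published results. Put
$$g(p)=-p\ln p+(1-p)\ln(1-p),\qquad \sigma_j=j\,g(1/j)=\ln\frac{(j-1)^{j-1}}{j^{j-2}}.$$

- *McKay [16].* If ℓ-regular graphs of order $\Theta(n)$ have $o(n)$ cycles of each fixed length, their eigenvalue distributions converge to a law with a density.
- *Schrijver [17].* A $j$-regular bipartite graph with $n$ vertices per side has at least $e^{\sigma_j n}$ perfect matchings.
- *Vontobel [20].* The function $\sum_i g(p_i)$ is concave on the probability simplex. Its maximum over $j$ coordinates is therefore $\sigma_j$.

Schrijver's exponent is known to be tight at large girth [1]. Our Lemma 2 is a variant of this fact, built from the random signs of Godsil and Gutman [11] and the random lifts of [14, 20].

## 3 Reconstruction from One Release

Let $V$ be a set of $n$ individuals, and let $\phi_a$ be the frequency of SV $a$. The scheme of [10] has three stages.

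1. **Bucketization** uses only the SVs to split $V$ into buckets $B_0,\dots,B_{\ell-1}$ of size $N=n/\ell$. Tuples of equal SV are dealt to their buckets at random. Write $b(v)$ for the bucket of $v$, $D_b(a)$ for the share of $a$ in $B_b$, and $\mathcal B_a$ for the set of buckets containing $a$. The β-likeness algorithm ensures
$$|\mathcal B_a|\le(1+\beta)\phi_a\ell. \tag{1}$$
2. **Generalization** lets every individual *anchor* a group. For $t=1,\dots,\ell-1$, a routine Match extends the groups anchored in $B_b$ through a low-cost bijection onto $B_{b+t}$, with indices modulo ℓ. Each final group is published as a record listing its ranges or sets of QI values. Membership defines an ℓ-regular bipartite graph $G$ on individuals and records.
3. **Randomization** draws an *assignment*, that is, a perfect matching $M$ of $G$. The label $y(r)$ of record $r$ is the SV of $M(r)$.

We cover the β-likeness algorithm, and the ℓ-diversity algorithm when no SV is split between buckets. We assume that no dummy tuples are needed. Match is a fixed routine that sees only the identities and QIs of the tuples passed to it.

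A bucket is *pure* if it holds one SV. With ℓ equally frequent SVs, both algorithms give each SV its own bucket. We call this the *balanced case*. In all asymptotic statements, ℓ ≥ 3 and the number of SVs are fixed while $n\to\infty$. We write $q=\ell-1$.

**Definition 1 (Threat model).** As in [10], the adversary knows all QIs, the SV frequencies, and the algorithm with its parameters.

**Definition 2 (Conditions).**

- $G$ is *visible* if each record's published values are compatible only with its ℓ members. The adversary can then compute $G$.
- $G$ is *tree-like* if it has $o(n)$ cycles of each fixed length.
- Randomization is *thorough* if, given $G$ and the buckets, no assignment has probability above $e^{-\sigma_\ell n+o(n)}$.
- The buckets are *shuffled* if, given $G$, $M$ and the buckets, the SVs are arranged uniformly and independently within each bucket.

Pure buckets are always shuffled. So are arbitrary buckets, if the SV column is a uniformly random arrangement independent of the QIs and randomization sees only $G$.

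**Problem 1.** Given one release, estimate $D_{b(v)}$ for every individual $v$.

### 3.1 The Bucket Space

Let $A$ be the 0/1 matrix of $G$, with a row per record and a column per individual. Define
$$K=\{x\in\mathbb R^V: Ax\text{ is a constant vector}\}.$$

**Lemma 1.** *$K$ contains every vector that is constant on each bucket. If $G$ is tree-like, then $\dim K=o(n)$.*

*Proof.* Each record has one member per bucket, which gives the first claim. McKay's limit law has no atom at zero, so $\dim\ker A=o(n)$. Finally, $\dim K\le\dim\ker A+1$. □

Projection onto $K$ therefore preserves any signal that depends only on the bucket, and we can expect it to remove independent noise. The labels carry such a signal. Their noise comes from a single global matching, so we must first show that it behaves like independent noise.

### 3.2 Counting Assignments

Let $F$ be a subgraph of $G$, and let $\operatorname{pm}(F)$ count its perfect matchings. For a set $C$ of its vertices, put
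$$h(C)=\max\ \frac12\sum_{x\in C}\ \sum_{e\ni x}g(p_e).$$
The maximum is over nonnegative weights on the edges of $F$ meeting $C$ that sum to 1 at each $x\in C$. A single vertex of degree $j$ has $h=\sigma_j/2$.

**Lemma 2.** *Let $G$ be tree-like, and let $F\subseteq G$ have a perfect matching. If the vertices of $F$ are partitioned into cells of bounded size, then*
$$\ln\operatorname{pm}(F)\le\sum_C h(C)+o(n),$$
*uniformly in $F$ and the partition.*

*Proof.* Fix $\eta\in(0,1)$. Give a matching that leaves $2k$ vertices uncovered the weight $\eta^k$, and let $Z_F\ge\operatorname{pm}(F)$ be the total weight of all matchings. Let $W$ be the 0/1 matrix of $F$ with independent random signs on its entries. The Cauchy–Binet formula gives
$$Z_F=\mathbb E\det(\eta I+W^{\mathsf T}W).$$

An $m$-*lift* $F'$ replaces each vertex by $m$ copies and each edge by a bijection between the copies of its ends. The logarithm of the determinant above is the trace of $\ln(\eta I+W^{\mathsf T}W)$. The spectrum of $W^{\mathsf T}W$ lies in $[0,\ell^2]$, where $\ln(\eta+x)$ is a uniform limit of polynomials.

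A diagonal entry of a fixed polynomial in $W^{\mathsf T}W$ is a weighted count of closed walks in a ball of fixed radius. If that ball is a tree, each walk uses every edge an even number of times. The entry is then independent of the signs, and it is the same at every copy of the vertex in every lift. This applies to all but $o(n)$ vertices, and the remaining entries are bounded. Hence, uniformly in $m$ and $F'$,
$$\ln Z_F\le m^{-1}\ln Z_{F'}+o(n).$$

Choose $F'$ uniformly at random. Consider its matchings with $mp_e$ edges above each edge $e$, and put $u_x=1-\sum_{e\ni x}p_e$. Their expected number is
$$\prod_x\frac{m!}{(mu_x)!\prod_{e\ni x}(mp_e)!}\ \Big/\ \prod_e\binom m{mp_e}.$$
For fixed $F$, the number of vectors $p$ is polynomial in $m$. Some lift has $Z_{F'}\le\mathbb EZ_{F'}$, so Stirling's formula with $m\to\infty$ yields
$$\ln Z_F\le\max_p\sum_x\Big(\frac12\sum_{e\ni x}g(p_e)-u_x\ln u_x+\frac{u_x}2\ln\eta\Big)+o(n),$$
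where $p$ and $u$ are nonnegative.

Now maximize separately in each cell. As $\eta\to0$, compactness shows that the maximum for cell $C$ tends to $h(C)$. The convergence is uniform because there are finitely many cell shapes. □

The scheme draws a random set of ℓ disjoint assignments and picks one of them uniformly. The two natural exact versions of this step are thorough.

**Lemma 3.** *On tree-like graphs, randomization is thorough if the ℓ disjoint assignments form a uniformly random decomposition of $G$, or if each is drawn uniformly from the edges left by its predecessors. Drawing $M$ uniformly is also thorough.*

*Proof.* The last claim is Schrijver's bound. In the other two cases, that bound gives each ordered decomposition probability at most $\exp(-n\sum_{j\le\ell}\sigma_j)$. Apply Lemma 2 repeatedly with singleton cells. It shows that at most $\exp(n\sum_{j<\ell}\sigma_j+o(n))$ decompositions have a given assignment in a given position. Multiplying the two bounds proves the claim. □

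### 3.3 Independence of Patterns

The *pattern* of $v$ is the list of the individuals $M(r)$ over the ℓ records $r$ containing $v$. One of these records is assigned to $v$, and each of the others to one of its $q$ other members. If the ball of radius 2 around $v$ is a tree, this gives $\kappa=\ell q^{q}$ possible patterns.

**Lemma 4.** *Let $G$ be tree-like and randomization thorough. For every $\xi>0$ there is a radius $\rho$ with the following property. If the $\rho$-balls around the members of $U\subseteq V$ are disjoint trees, then any prescribed patterns on $U$ occur with probability at most $(e^{\xi}/\kappa)^{|U|}e^{o(n)}$.*

*Proof.* The pattern of $v$ matches up $2\ell$ vertices: $v$, its ℓ records, and $q$ other individuals. These span a tree, so $2\ell^2-2(2\ell-1)=2q^2$ edges leave them. Delete these vertices for all $v\in U$ to obtain $F$. The assignments with the prescribed patterns correspond to the perfect matchings of $F$.

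Each leaving edge ends at the root of a $q$-ary tree. Take levels $0,\dots,k$ of each such tree as a cell, and put $\rho=k+4$. All other vertices have degree ℓ in $F$ and form singleton cells.

Consider feasible weights on a tree cell $C$. Let $p_i$ be the average weight of the edges joining level $i$ to level $i-1$, with $p_0=0$. The vertex constraints force $p_i+qp_{i+1}=1$, so
$$\ell p_i=1-(-1/q)^i.$$
By concavity and symmetry, level $i$ contributes at most $\frac12q^i\big(g(p_i)+q\,g(p_{i+1})\big)$ to $h(C)$.

Put $a_i=q^ip_i\ln(\ell p_i)$. Substituting $1-p_i=qp_{i+1}$ into $g$ gives
$$q^i\big(g(1/\ell)-g(p_i)\big)=a_i-a_{i+1}+\frac{(-1)^i}{\ell}\ln\frac{\ell^2}{q}.$$
Adding this identity for $i$ and $i+1$, we get
$$q^i\big(\sigma_\ell-g(p_i)-q\,g(p_{i+1})\big)=a_i-a_{i+2}.$$
Here $a_0=0$, $a_1=\ln(\ell/q)$, and $a_i=-(-1)^i/\ell+O(q^{-i})$. Summing over $i=0,\dots,k$ yields
$$h(C)\le\tfrac12\sigma_\ell|C|-\tfrac12\ln(\ell/q)+O(q^{-k}).$$

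The graph $F$ has $2n-2\ell|U|$ vertices and $2q^2|U|$ tree cells. Lemma 2 therefore gives
$$\ln\operatorname{pm}(F)\le\sigma_\ell n-|U|\big(\ell\sigma_\ell+q^2\ln(\ell/q)-O(q^{-k})\big)+o(n).$$
Now $\ell\sigma_\ell+q^2\ln(\ell/q)=\ln\kappa$. Since $q\ge2$, we can choose $k$ so that the $O(q^{-k})$ term is below $\xi$. Thoroughness completes the proof. □

**Lemma 5.** *Let $G$ be tree-like and randomization thorough, and fix $T,\varepsilon>0$. For each $v$, let $f_v$ be a function of its pattern with values in $[-T,T]$. Suppose that $f_v$ averages to zero over the $\kappa$ patterns whenever the 2-ball of $v$ is a tree. Then*
$$\Pr\Big[\sum_v f_v\ge\varepsilon n\Big]\le e^{-\Omega(n)},$$
*uniformly in the functions $f_v$.*

*Proof.* Apply Lemma 4 with $\xi=\varepsilon^2/(16T^2)$. Discard the $o(n)$ individuals whose $\rho$-ball is not a tree. Greedy coloring splits the rest into a bounded number $J$ of classes, each with disjoint $\rho$-balls.

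Classes smaller than $\varepsilon n/(4TJ)$ contribute at most $\varepsilon n/4$ in total. So if the sum is at least $\varepsilon n$, some larger class $U$ contributes at least $\varepsilon|U|/2$. By Hoeffding's inequality, this happens for at most an $e^{-2\xi|U|}$ fraction of the $\kappa^{|U|}$ pattern lists. By Lemma 4, these lists have total probability at most $e^{-\xi|U|+o(n)}$. □

### 3.4 Algorithm for Reconstruction

Under a uniform pattern, the number of labels $a$ around an individual has asymptotic mean $\ell\phi_a$ in every bucket. Its variance does not reveal the sign of $D_b(a)-\phi_a$. We therefore use a third-order statistic. Put $\gamma=(q^2-1)/(3q^2)$, which is positive because ℓ ≥ 3.

**ALGORITHM 1: Projection attack**

1. Read $G$ from the release and compute the orthogonal projection $P$ onto $K$.
2. For each SV $a$ and individual $v$, compute
$$z_v=\sum_{\mathcal T}\ \prod_{r\in\mathcal T}\big(\mathbf 1[y(r)=a]-\phi_a\big),$$
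where $\mathcal T$ ranges over the three-element sets of records containing $v$.
3. Output $\hat D_v(a)=\phi_a+\sqrt[3]{(Pz)_v/\gamma}$.

Once $G$ is known, this takes $O(n^3)$ arithmetic operations.

### 3.5 Proof of Reconstruction

**Theorem 1.** *Let $G$ be visible and tree-like, randomization thorough, and the buckets shuffled. Then, for every SV $a$,*
$$\frac1n\sum_v\big|\hat D_v(a)-D_{b(v)}(a)\big|\to0\quad\text{in probability.}$$

*Proof.* Put $z^*_v=\gamma\,(D_{b(v)}(a)-\phi_a)^3$. By Lemma 1, $Pz^*=z^*$. The cube root is Hölder continuous, so it suffices to prove that $\|P(z-z^*)\|_2=o(\sqrt n)$ in probability.

Define $\bar z_v$ like $z_v$, with $D_{b(M(r))}(a)$ in place of $\mathbf 1[y(r)=a]$. This is a function of the pattern of $v$. Write $\delta=D_{b(v)}(a)-\phi_a$. In a uniform pattern, the record assigned to $v$ contributes the factor $\delta$. The other $q$ records draw independently and uniformly from the other buckets, so their factors have mean $-\delta/q$. The average of $\bar z_v$ is thus
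$$\binom q2\frac{\delta^3}{q^2}-\binom q3\frac{\delta^3}{q^3}=\gamma\delta^3=z^*_v.$$

Fix $T,\varepsilon>0$ and $w\in[-T,T]^V$. By Lemma 5, $\langle w,\bar z-z^*\rangle\le\varepsilon n$ except with probability $e^{-\Omega(n)}$.

Next, condition on $M$. Each product in $z_v$ involves three distinct individuals, so shuffling gives $\mathbb Ez_v=\bar z_v+O(1/n)$. Swapping two SVs changes at most $2\ell$ coordinates of $z$, each by $O(1)$. By the bounded-differences inequality for random permutations, $\langle w,z-\bar z\rangle\le\varepsilon n$ except with probability $e^{-\Omega(n)}$. Together,
$$\Pr[\langle w,z-z^*\rangle>2\varepsilon n]\le e^{-\Omega(n)}. \tag{2}$$

The sphere of radius $\sqrt n$ in $K$ has a $(\sqrt n/2)$-net $\mathcal N$ of size at most $5^{\dim K}=e^{o(n)}$. For $w\in\mathcal N$, the coordinates exceeding $T$ in absolute value have absolute sum at most $n/T$. They contribute $O(n/T)$ to $\langle w,z-z^*\rangle$. Apply (2) to the remaining coordinates and take a union bound over $\mathcal N$. With probability $1-o(1)$,
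$$\sqrt n\,\|P(z-z^*)\|_2\le2\max_{w\in\mathcal N}\langle w,z-z^*\rangle\le4\varepsilon n+O(n/T).$$
Since $\varepsilon$ and $T$ are arbitrary, the theorem follows. □

**Corollary 1.** *Under the conditions of Theorem 1, let the adversary guess each SV by sampling from the probability vector nearest to $\hat D_v$. If (1) holds, the expected fraction of correct guesses is at least $1/(1+\beta)-o(1)$. With pure buckets it is $1-o(1)$.*

*Proof.* By Theorem 1, the expected fraction is $\ell^{-1}\sum_a\sum_bD_b(a)^2+o(1)$. With pure buckets this is $1-o(1)$. In general, Cauchy–Schwarz and (1) give
$$\sum_bD_b(a)^2\ge\frac{(\ell\phi_a)^2}{|\mathcal B_a|}\ge\frac{\ell\phi_a}{1+\beta}.$$
Summing over $a$ proves the claim. □

A posterior bound of $(1+\beta)\phi_a$ would limit every adversary's expected accuracy to $(1+\beta)\max_a\phi_a$. Lowering β tightens that promise, but it also raises the accuracy that Corollary 1 guarantees.

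## 4 Analysis on Uniform Data

We now show that the scheme itself produces visible, tree-like graphs. For numerical attributes with domain $[0,1]$, the cost of a group in [10] is the sum of its ranges.

Call Match *Pareto-optimal* if no nonempty set of groups can exchange their new members so that each becomes strictly cheaper. The Hungarian routine has this property because it minimizes total cost. Greedy and SortGreedy have it because the first group served in such a set could have taken any of those members.

**Theorem 2.** *Let the QIs be independent and uniform on $[0,1]^d$, independent of the buckets, with $d/\ln n\to\infty$. Let Match be Pareto-optimal. Then $G$ is visible with probability $1-o(1)$, and its number of cycles of each fixed length is $o(n)$ in probability.*

The proof shows that almost every choice made by Match has an exceptionally high score. A short cycle would need more high scores than its individuals are likely to supply.

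### 4.1 Scores

For $1\le t<\ell$, let $f(X,Y)$ be the range of independent uniform variables $X=(X_1,\dots,X_t)$ and $Y$. Let $\psi(X,Y)$ be
$$\mathbb E[f\mid X]+\mathbb E[f\mid Y]-\mathbb Ef-f,$$
scaled to variance 1. The scaling is possible because $f$ is continuous and is not a function of $X$ plus a function of $Y$: it equals $|X_1-Y|$ when all $X_i$ coincide.

For a set $H$ of $t$ individuals and an individual $x\notin H$, define the *score*
$$I(H,x)=d^{-1/2}\sum_{j=1}^d\psi(H^j,x^j),$$
where superscripts select attribute $j$. Up to a positive factor, the cost of adding $x$ to $H$ is
$$\alpha(H)+c(x)-I(H,x), \tag{3}$$
where $c(x)$ has mean zero and bounded variance.

Put $L=\sqrt{2\ln n}$. Let $\Sigma$ be a sum of independent centered variables, each of size $O(d^{-1/2})$, with total variance $s+o(1)$. Since $L=o(\sqrt d)$, Kolmogorov's exponential bounds [18] give, for fixed $s,\tau>0$,
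$$\Pr[\Sigma\ge\tau L]=n^{-\tau^2/s+o(1)}. \tag{4}$$
The upper bound also holds when the variance is smaller.

A *pick* is a pair $(H,x)$ chosen by Match.

**Lemma 6.** *In the setting of Theorem 2, for each fixed $\delta\in(0,1)$, the number of picks with score below $(1-\delta)L$ is $o(n)$ in probability.*

*Proof.* There are $\ell q$ calls of Match, so it suffices to consider one. It extends $N$ disjoint groups by a bucket $B$. These groups were formed without looking at the QIs in $B$, and we condition on them and on their QIs.

For $x\in B$, the scores $I(H,x)$ have conditional mean zero. For fixed sets $H,H'$, their conditional covariance is an average of $d$ bounded independent terms. These terms have mean 1 if $H=H'$, and mean 0 if the sets are disjoint. Apply Hoeffding's inequality with a union bound over all $O(n^{2t})$ pairs of sets. We may then assume that our groups give variances $1+o(1)$ and covariances $o(1)$.

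Fix $\varepsilon>0$ and any $\lceil\varepsilon N\rceil$ groups. Put $\tau=1-\delta/8$, and let $Q$ count those groups with $I(H,x)\ge\tau L$. Applying (4) to single scores and to sums of two gives
$$\mathbb EQ=n^{1-\tau^2+o(1)},\qquad \mathbb EQ^2\le n^{2-2\tau^2+o(1)}.$$
So the largest score reaches $\tau L$ with probability at least $n^{-o(1)}$.

We boost this probability as in [8]. Changing one attribute of $x$ changes the largest score by $O(d^{-1/2})$. By bounded differences, it deviates from its mean by $\delta L/16$ with probability at most $n^{-\Omega(1)}$. Its mean is therefore at least $\tau L-\delta L/16$, and it is at least $(1-\delta/4)L$ with probability $1-o(1)$.

The members of $B$ are independent, so $\lceil\varepsilon N\rceil$ given members all fail with probability $e^{-\omega(N)}$. A union bound over at most $4^N$ choices gives the following property with probability $1-o(1)$:

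(∗) Any $\lceil\varepsilon N\rceil$ groups and any $\lceil\varepsilon N\rceil$ members of $B$ include a pair of score at least $(1-\delta/4)L$.

By Chebyshev's inequality, the expected number of $x\in B$ with $|c(x)|>\delta L/4$ is $o(N)$. Discard their picks. Suppose that $2\lceil\varepsilon N\rceil$ remaining picks $(H_i,x_i)$ have score below $(1-\delta)L$. Draw an arc $i\to j$ when $I(H_i,x_j)\ge(1-\delta/4)L$. By (3), $x_j$ is then strictly cheaper for $H_i$ than $x_i$.

Pareto-optimality makes this digraph acyclic. In a topological order, no arc leads from the second half to the first, which contradicts (∗). □

### 4.2 Proof of Theorem 2

**Visibility.** A given individual lies within the ranges of ℓ given others with probability $((\ell-1)/(\ell+1))^d$. A union bound over $n^{\ell+1}$ choices proves visibility.

**Correlations.** Fix a small $\delta>0$. Call a record *good* if all its $q$ picks have score at least $(1-\delta)L$. Degrees are bounded, so by Lemma 6 it suffices to count cycles whose records are all good.

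Order the members of each record by insertion. The Hoeffding (ANOVA) decomposition writes a function of independent variables as a sum of components indexed by sets of variables. Components with different index sets are orthogonal. Since $\psi$ is centered in both arguments, the components of $I(H,x)$ are indexed by the sets $J\cup\{x\}$ with $\emptyset\ne J\subseteq H$.

It follows that the scores of one record are uncorrelated. So are the scores of two records that share at most one individual. Moreover, if $|H|\ge2$, symmetry shows that a component indexed by a pair carries at most half of the variance.

**Cycles of length four.** Suppose two records share $k\ge2$ individuals. They are anchored in different buckets, because records anchored in the same bucket are disjoint. Let $u$ and $u'$ be the first two shared individuals in the order of the second record. Select the following scores:

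- all $\ell-1$ scores of the first record;
- the $\ell-k$ scores of the second record that insert $u$ or an unshared individual (one of these $\ell-k+1$ individuals is the anchor);
- the score that inserts $u'$ into the second record.

Every component of a score of the second kind involves an unshared individual, so these scores are uncorrelated with those of the first record. The last score has only one component within the first record, indexed by $\{u,u'\}$. That index occurs in exactly one score of the first record.

These two scores cannot both be first picks, since $\{b,b+1\}\ne\{b',b'+1\}$ for $b\ne b'$ and ℓ ≥ 3. Their correlation is therefore at most $1/\sqrt2$.

Give these two scores the weight $w=1/(1+1/\sqrt2)$, and the other $m=2\ell-k-2$ scores the weight 1. The weighted sum has variance at most $m+2w$. If both records are good, it is at least $(m+2w)(1-\delta)L$.

There are $O(n^{m+2})$ pairs of ordered ℓ-tuples of this form. By (4), the expected number that reach this threshold is at most
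$$n^{m+2-(1-\delta)^2(m+2w)+o(1)}.$$
Since $2w>1.17$, this is $o(n)$ for small $\delta$. Discard all records in such pairs.

**Longer cycles.** A remaining cycle through $j\ge3$ records involves at most $jq$ individuals in those records. It requires $jq$ uncorrelated scores, each at least $(1-\delta)L$. Applying (4) to their sum bounds the expected number of such configurations by
$$n^{jq(1-(1-\delta)^2)+o(1)}.$$
For fixed $j$ and small $\delta$, this is again $o(n)$. □

Conditioning on $G$ and applying Corollary 1 gives our main consequence.

**Corollary 2.** *Let the QIs be as in Theorem 2, and let the SV column be an independent, uniformly random arrangement. Run the scheme with Hungarian, Greedy or SortGreedy, and with any randomization from Lemma 3. Against the β-likeness algorithm, the attack has expected accuracy at least $1/(1+\beta)-o(1)$. In the balanced case it has expected accuracy $1-o(1)$ against both algorithms.*

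## 5 Resistance to the Attack

The implementations behind [10] extract assignments by random walks [22, 24]. We have not proved that those samplers are thorough. A weaker conclusion, however, does not depend on thoroughness.

**Proposition 1.** *In the balanced case, let $G$ be visible and tree-like. Only $e^{o(n)}$ assignments keep the adversary's confidence at most $1/\ell$ for every individual and SV. In total, $G$ has at least $(4/3)^n$ assignments.*

*Proof.* The confidence bound requires all ℓ SVs to remain possible for each individual. Each SV must then label exactly one of that individual's records. So the indicator vector $x$ of each label solves $A^{\mathsf T}x=\mathbf 1$. This affine space has dimension $o(n)$, and hence contains $2^{o(n)}$ binary vectors. Given the buckets, the labels determine the assignment. The last claim is Schrijver's bound. □

On these inputs, every sampler with min-entropy $\Omega(n)$ therefore violates the guarantee with high probability. This suggests using far less randomness.

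**Definition 3 (Rotation).** Choose a secret uniform $j\in\mathbb Z_\ell$. Assign each record anchored in $B_b$ to its member in $B_{b+j}$, and publish the records in random order.

**Theorem 3.** *Fix any QI table, and let the SV column be a uniformly random arrangement of a known multiset. For the scheme of Section 3 with rotation, the posterior probability that any given individual holds $a$ is at most $|\mathcal B_a|/\ell$.*

*Proof.* An outcome consists of the numbered buckets, the anchored groups, $j$, and the SV column. The numbered partition is uniform. Given it, the arrangement of SVs within buckets is uniform and independent of the groups and of $j$.

Transform an outcome as follows. Increase every bucket number by one, decrease $j$ by one, and keep the groups and labels. Then give each individual the label of the record now assigned to it.

A record that drew its label from bucket number $b+j$ still does so. Hence every numbered bucket keeps its prescribed multiset of SVs. Generalization depends only on the cyclic order of the buckets, which is unchanged. The new outcome thus has the same probability and the same release.

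This transformation splits the outcomes into orbits of length ℓ. Along an orbit, a given individual is assigned once to each of its ℓ records. The labels of those records come from ℓ different buckets, so at most $|\mathcal B_a|$ of them equal $a$. □

The bound is at most $(1+\beta)\phi_a$ under (1), and it equals $1/\ell$ when no SV is split. Rotation leaves the generalized QIs, and hence their information loss, unchanged. It also leaves $K$ unchanged, which makes the guarantee fragile.

**Proposition 2.** *Let $G$ be visible and the buckets pure, with any assignment. An adversary who learns each SV independently with probability $s$ can guess the column with at most $2\dim K/s$ expected errors.*

*Proof.* Let $x^a\in K$ indicate the holders of $a$. Let $z^a$ be $1/s$ times the indicator of its known holders. Its coordinates are independent, with means $x^a_v$ and variances at most $x^a_v/s$. Hence
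$$\sum_a\mathbb E\|Pz^a-x^a\|_2^2\le\frac1s\sum_vP_{vv}=\frac{\dim K}{s}.$$
Guess the value $a$ that maximizes $(Pz^a)_v$. Each wrong guess contributes at least $1/2$ to the squared error. □

On tree-like graphs, a vanishing fraction of known values therefore discloses almost all the others, even under rotation.

## 6 Conclusions

A visible, tree-like generalization graph confines its buckets to a space of dimension $o(n)$. With shuffled buckets, a thorough random assignment then reveals what those buckets contain. The algorithms of [10] produce such graphs on uniform data with $\omega(\log n)$ attributes, so disclosure needs no correlation between QIs and SVs. Rotation restores the per-individual bound under a uniform prior, but it does not withstand a small sample of known values.

Our reconstruction results are asymptotic, and we have run no experiments. They do not cover tables whose records match many individuals outside their groups, as may happen with the low-dimensional census data of [10]. How much protection those accidental matches provide remains open.
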